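\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\overline{\Pi}}

\begin{document}

\title{On dividends with random funding:\\ L\'evy risk, fixed costs and a sharp condition on the claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dividend maximization until ruin when capital can be raised only at the jump times of a Poisson process. Strini and Thonhauser solved this problem for exponential claims and proportional costs. Here the surplus is a spectrally negative L\'evy process, and each investor may charge a random fee which is non-decreasing in the amount raised. If the discount rate plus the tail of the L\'evy measure is log-convex, a dividend barrier is optimal. Under the same condition, deterministic fixed and proportional costs lead to a funding rule with one trigger and one target level, although the value function need not be concave. The condition is sharp. If it fails, there is a drift for which no barrier strategy is optimal once investors are sufficiently frequent and cheap.
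\end{abstract}

\section{Introduction and preliminary considerations}

\subsection{Overview}
This article concerns an insurer who may pay dividends at any time, but who meets investors only at the jump times of a Poisson process with intensity $\beta$. The aim is to maximize dividends minus the price of the capital raised, discounted at rate $\delta$ and counted until ruin. Strini \& Thonhauser \cite{ST} solved the problem for a compound Poisson surplus with exponential claims and a price $\phi\ge1$ per unit of capital. Their optimal strategy has two levels $a^*\le b^*$: the surplus above $b^*$ is paid out, and an investor who finds the surplus below $a^*$ restores it to $a^*$. Their proof works with explicit sums of exponentials.

We determine exactly for which claim distributions this conclusion holds for all parameters, and we extend it to other prices. Let the surplus be a spectrally negative L\'evy process whose L\'evy measure has tail $\tail$, and put $\kappa=\delta+\tail$.
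\begin{itemize}
\item If $\kappa$ is log-convex, a dividend barrier is optimal for every random, non-decreasing and left-continuous fee schedule. For the price $K+\phi f$ of an amount $f>0$, three levels $s^*\le a^*\le b^*$ suffice: funding is taken below $s^*$ and brings the surplus to $a^*$. For $K=0$ one has $s^*=a^*$. See Theorems \ref{th:barrier} and \ref{th:funding} and Corollary \ref{cor:main}.
\item If $\kappa$ is not log-convex, then for a suitable drift, large $\beta$ and small fees no barrier strategy is optimal, whatever funding rule accompanies it. See Theorem \ref{th:converse}.
\end{itemize}

Without funding, barrier strategies can fail for gamma claims, as shown by Azcue \& Muler \cite{AM}. Building on Avram et al.\ \cite{APP}, successively weaker sufficient conditions were found by Loeffen \cite{Lo}, Kyprianou et al.\ \cite{KRS} and Loeffen \& Renaud \cite{LR}, the last one being log-convexity of $\tail$. This implies our condition. Miao \cite{Mi} characterizes barrier optimality, again without funding, in renewal models whose claims have a non-decreasing hazard rate.

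Poissonian funding appears for a Brownian surplus in Hugonnier et al.\ \cite{HMM}, and without dividends in Zhang et al.\ \cite{ZCY}. Noba et al.\ \cite{NPYY} treat the reverse situation, in which dividends are tied to Poisson times and injections are not. Closest to us in method is the recent paper of Loeffen \& Palmowski \cite{LP}, where $\tail$ is log-convex and capital is available at all times at proportional costs. The device of comparing an equation at two points after division by $\kappa$, which we use in Lemma \ref{lem:key}, occurs there in the proof of Theorem 2 for a given forcing term. In our problem the forcing term depends on the unknown function at higher surplus levels. Moreover, fixed costs can destroy concavity. We therefore exclude only those rises of the derivative which would affect the strategy.

The rest of this section fixes the model and the tools. In Section 2 we construct a solution of the Hamilton--Jacobi--Bellman (HJB) equation, and in Section 3 we identify it with the value function. Section 4 contains the converse and Section 5 some examples.

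\subsection{The model}
The uncontrolled surplus $X$ is a spectrally negative L\'evy process whose paths are not monotone. Its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}\big(e^{-\theta y}-1+\theta(y\wedge1)\big)\Pi(dy),
\]
and we call $\gamma$ the drift. We fix $\delta>0$ and write $\tail(x)=\Pi(x,\infty)$ and $\kappa(x)=\delta+\tail(x)$ for $x>0$. The \emph{classical case} is $\sigma=0$ and $\lambda=\Pi(0,\infty)<\infty$. Then $X$ is a compound Poisson risk process with premium rate $c=\gamma+\int(y\wedge1)\Pi(dy)>0$.

Investors arrive at the jump times $Z_1<Z_2<\dots$ of a Poisson process with intensity $\beta>0$ and carry i.i.d.\ marks $\xi_1,\xi_2,\dots$ The surplus, the arrival times and the marks are independent, and the filtration is the usual augmentation of the one they generate, with $\xi_n$ revealed at $Z_n$. An investor with mark $\xi$ supplies the amount $f\ge0$ at the price $C(f,\xi)\in[0,\infty]$. Throughout, $C$ is jointly measurable and
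\begin{equation}\label{eq:price}
C(0,\xi)=0,\qquad f\mapsto C(f,\xi)-f\ \text{ is non-decreasing and left-continuous.}
\end{equation}
This covers fixed and proportional costs, volume discounts and investors with limited funds. The model of \cite{ST} has $C(f,\xi)=\phi f$.

A strategy consists of an adapted, non-decreasing, left-continuous dividend process $L$ with $L_0=0$ and of $\mathcal F_{Z_n}$-measurable amounts $f_n\ge0$. The controlled surplus and its time of ruin are
\[
U_t=X_t-L_t+\sum_{Z_n\le t}f_n,\qquad \tau=\inf\{t\ge0:U_t<0\},
\]
and we require $L_{t+}-L_t\le U_t^+$.

\subsection{Control problem and HJB equation}
The value function is
\[
V(x)=\sup\ \E_x\Big[\int_{[0,\tau]}e^{-\delta t}dL_{t+}-\sum_{Z_n\le\tau}e^{-\delta Z_n}C(f_n,\xi_n)\Big],\qquad x\ge0,
\]
where the supremum runs over the strategies for which both terms are integrable. Since a lump sum can be paid at once, $V(x)-x$ is non-negative and non-decreasing. A strategy is \emph{optimal} if it attains $V(x)$ for every $x\ge0$. A \emph{barrier strategy at $b$} pays exactly the overflow above $b$ and uses an arbitrary funding rule with $f_n\le b-U_{Z_n-}$. This bound loses nothing, because an excess would be returned at once and would not lower the fee.

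Functions on $[0,\infty)$ are extended by zero to the negative half-line. Let $\CC$ be the set of continuous $g$ on $[0,\infty)$ for which $g(x)-x$ has a finite limit at infinity. It is complete for the uniform distance. For $g\in\CC$ put
\[
Ng(x)=\E\sup_{f\ge0}\{g(x+f)-C(f,\xi_1)\},\qquad x\ge0 .
\]
The map $N:\CC\to\CC$ is monotone and non-expansive, and $Ng\ge g$. Using the same $f$ at two points shows that
\begin{equation}\label{eq:slope}
\text{an upper or lower bound for the slope of $g$ on $[x,\infty)$ also holds there for $Ng$.}
\end{equation}
If the slope of $g$ is at most one on $[x,\infty)$, then $Ng=g$ there. The HJB equation is
\begin{equation}\label{eq:HJB}
\max\{\A g+\beta(Ng-g),\ 1-g'\}=0\quad\text{on }(0,\infty),
\end{equation}
where
\[
\A g(x)=\gamma g'(x)+\frac{\sigma^2}{2}g''(x)+\int\big(g(x-y)-g(x)+(y\wedge1)g'(x)\big)\Pi(dy)-\delta g(x).
\]

We shall not assume second derivatives, so we extend $\A$. Define the locally integrable function
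\[
A(x)=\Big(\gamma-\delta x-\int_1^x\tail(y)\,dy\Big)\one_{\{x>0\}} .
\]
For smooth $g$ with support bounded below, $\int_0^\infty(y\wedge t)g''(x-t)\,dt=g(x)-g(x-y)$, and Fubini's theorem gives
\begin{equation}\label{eq:conv}
\A g=\tfrac{\sigma^2}{2}g''+A*g''.
\end{equation}
We take \eqref{eq:conv} as the definition for all distributions with support bounded below. Then $\A$ commutes with differentiation and convolution, and $\A g$ on $(-\infty,x)$ depends only on $g$ on $(-\infty,x)$. With $\iota$ the unit mass at zero,
\begin{equation}\label{eq:basic}
\A(x^+)=A,\qquad \A\one_{[0,\infty)}=-\kappa,\qquad \A\iota=\Pi\qquad\text{on }(0,\infty).
\end{equation}
In the classical case $A(0+)=c$, so that $\A g=(c\iota-\kappa)*g'$ on $\R$.

Put $p=\delta+\beta$ and let $\Phi>0$ solve $\psi(\Phi)=\delta$. The scale functions $W$ and $W_p$ are the continuous increasing functions on $[0,\infty)$ with Laplace transforms $1/(\psi-\delta)$ and $1/(\psi-p)$. Thus $\A W=(\A-\beta)W_p=\iota$, and hence
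\begin{equation}\label{eq:inv}
g=W*\A g=W_p*(\A-\beta)g .
\end{equation}
We use the following standard facts, see \cite{KKR} or \cite[Section 2]{LP}. If $\tail$ is continuous, the scale functions have a continuous, strictly positive derivative on $(0,\infty)$. In the classical case $W_p(0)=1/c$ and $W_p'(0+)=(\lambda+p)/c^2$. If $\sigma>0$, then $W_p(0)=0$ and $W_p'(0+)=2/\sigma^2$. In all other cases $W_p'(0+)=\infty$.

Let $Y=X-L^b$ be $X$ reflected from above at $b\ge0$, without funding, and let $\tau_b$ be its time of ruin. Put
\[
D_b(x)=\E_x\int_{[0,\tau_b]}e^{-pt}dL^b_{t+},\qquad R_bg(x)=\E_x\int_0^{\tau_b}e^{-pt}g(Y_t)\,dt .
\]
By \cite{APP,Pi}, see also \cite[Chapters 8 and 10]{Ky}, for $0\le x\le b$,
\begin{equation}\label{eq:DR}
D_b(x)=\frac{W_p(x)}{W_p'(b+)},\qquad R_bg(x)=D_b(x)\int_{[0,b]}g(b-y)\,W_p(dy)-W_p*g(x).
\end{equation}
For $b=0$ these formulas are immediate, since ruin occurs at the first claim in the classical case and at once otherwise. For $x>b$ we have $D_b(x)=x-b+D_b(b)$ and $R_bg(x)=R_bg(b)$. Finally, let $g$ be smooth on $\R$ and bounded, with its first two derivatives, on $(-\infty,b]$. For $x\le b$, $q\ge\delta$ and a stopping time $T$, Dynkin's formula reads
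\begin{multline}\label{eq:dynkin}
g(x)=\E_x\big[e^{-qT}g(Y_T)\big]+g'(b)\,\E_x\int_0^Te^{-qt}dL^b_t\\
-\E_x\int_0^Te^{-qt}\big(\A g-(q-\delta)g\big)(Y_t)\,dt .
\end{multline}
It yields a minimum principle. From now on $\zeta_n$ is a smooth probability density with compact support in $(0,1/n)$.

\begin{lemma}\label{lem:min}
Let $w$ be bounded and measurable with support bounded below. Suppose that $w\ge0$ on $(-\infty,x_0+\varepsilon)$, that $w$ is continuous at $x_0$ and that $w(x_0)=0$. Let $\eta>0$. Then $\A w\le-\eta$ cannot hold on a neighbourhood of $x_0$. If $w$ is $C^1$ near $x_0$, it cannot hold on an interval $(x_0-\varepsilon',x_0)$ either.
\end{lemma}

\begin{proof}
Put $w_n=w*\zeta_n$. Then $w_n\ge0$ on $(-\infty,x_0+\varepsilon)$ and $w_n(x_0)\to0$. If the first claim fails, then $\A w_n\le-\eta$ on $[x_0-r,x_0+r]$ for some $r\in(0,\varepsilon)$ and all large $n$. Apply \eqref{eq:dynkin} with $x=x_0$, $q=\delta$, $b>x_0+r$ and the exit time $T$ from this interval. As there are no upward jumps, we get $w_n(x_0)\ge\eta\,\E_{x_0}\int_0^Te^{-\delta t}dt>0$, a contradiction. For the second claim use the interval $[x_0-r,x_0]$ and $b=x_0$. The additional term vanishes in the limit, since $w_n'(x_0)\to w'(x_0)=0$.
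\end{proof}

\section{Solving the control problem}

\subsection{An auxiliary problem with a fixed barrier}
We first optimize the funding alone. For $b\ge0$ and $g\in\CC$ put
\[
T_bg=D_b+\beta R_bNg .
\]
This is the value of paying dividends at the barrier $b$ until $Z_1$, then funding optimally and receiving $g$, unless ruin comes first.

\begin{lemma}\label{lem:fix}
The map $T_b$ has a unique fixed point $V_b\in\CC$. If $T_bg\ge g$, then $V_b\ge T_bg$. The function $V_b$ is the largest payoff of a barrier strategy at $b$. It is attained by choosing, at surplus $x$ and mark $\xi$, a maximizer of $V_b(x+f)-C(f,\xi)$ over $f\in[0,b-x]$. Moreover,
\begin{equation}\label{eq:bound}
0\le V_b(x)\le e^{\Phi(x-b)}/\Phi,\qquad 0\le x\le b .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:DR}, $T_b$ maps $\CC$ into itself. It is monotone, preserves non-negativity and is a contraction with constant $\beta/p$. This gives the first two claims and $V_b\ge0$.

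The function $V_b$ has slope one above $b$. By \eqref{eq:price}, for $x\le b$ the supremum in $NV_b(x)$ is that of an upper semicontinuous function on $[0,b-x]$. So it is attained, and the smallest maximizer is measurable in $(x,\xi)$. For any barrier strategy at $b$, the strong Markov property at $Z_1,\dots,Z_n$ shows that $V_b(x)$ is at least the expected payoff up to $Z_n\wedge\tau$ plus $\E_x[e^{-\delta Z_n}V_b(U_{Z_n});Z_n<\tau]$. Equality holds if maximizers are used, and their prices are bounded. The last term is $O((\beta/p)^n)$, so we may let $n\to\infty$.

Let $g(x)=e^{\Phi(x-b)}/\Phi$ on $[0,b]$, continued with slope one. Then $Ng=g$. Formula \eqref{eq:dynkin} for the exponential function, with $q=p$ and $T=\tau_b$, gives $T_bg\le g$. Iteration gives $V_b\le g$.
\end{proof}

\subsection{Where the derivative can rise}
For the rest of Section 2 we assume that
\begin{equation}\label{eq:LC}
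\kappa=\delta+\tail\ \text{ is log-convex on }(0,\infty).\tag{LC}
\end{equation}
Then $\kappa$ is convex and $\Pi$ has the density $\pi=-\kappa'_+$. This density is non-increasing and right-continuous, hence lower semicontinuous. For $y\ge0$, both factors in
\[
\frac{\pi(x-y)}{\kappa(x)}=\frac{\pi(x-y)}{\kappa(x-y)}\cdot\frac{\kappa(x-y)}{\kappa(x)}
\]
are non-increasing in $x>y$. Consequently, for $m\in\R$ and a finite measure $\rho\ge0$ on $[0,z]$,
\begin{equation}\label{eq:ratio}
(\pi*\rho-m\kappa)/\kappa\ \text{ is non-increasing on }(z,\infty).
\end{equation}

For a given barrier $b$ we write
\[
v=V_b,\qquad u=v'\ \text{ on }(0,\infty),\qquad h=\beta(Nv-v).
\]
The function $h$ is continuous and non-negative on $[0,\infty)$ and vanishes on $[b,\infty)$.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(a)] The map $b\mapsto V_b$ is continuous from $[0,\infty)$ to $\CC$.
\item[(b)] Let $b>0$. Then $v\in C^1(0,\infty)$, the limit $u(0):=u(0+)$ exists in $(-\infty,\infty]$, and for some $k>0$,
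\begin{equation}\label{eq:veq}
\A v=k\iota-h\quad\text{on }(-\infty,b).
\end{equation}
If $u(0)<\infty$, then either we are in the classical case, or $v(0)=0<u(0)$.
\item[(c)] Let $b>0$ and let $g$ be continuous on $[0,b]$ and $C^1$ on $(0,b]$. Suppose that $\A g=k'\iota-r$ on $(-\infty,b)$, where $k'\in\R$ and $r$ is integrable on $[0,b]$ and continuous near $b$. Then $g=g'(b)D_b+R_b(r+\beta g)$ on $[0,b]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $1/W_p'$ is continuous on $[0,\infty)$. So by \eqref{eq:DR}, $b\mapsto T_bg$ is continuous for each $g\in\CC$. Now use $\|V_{b'}-V_b\|_\infty\le(p/\delta)\|T_{b'}V_b-T_bV_b\|_\infty$.

(b) By \eqref{eq:DR}, $v=kW_p-\beta W_p*Nv$ on $[0,b]$, where
\[
kW_p'(b)=1+\beta\int_{[0,b]}Nv(b-y)\,W_p(dy).
\]
Applying $\A-\beta$ gives \eqref{eq:veq}. Also $u(x)=kW_p'(x)-\beta\int_{[0,x]}Nv(x-y)W_p(dy)$ is continuous on $(0,b]$, and $u(b)=1$. The claims at zero follow from the values of $W_p(0)$ and $W_p'(0+)$.

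(c) By \eqref{eq:inv}, $g=k'W_p-W_p*(r+\beta g)$ on $[0,b]$. Differentiate at $b$, solve for $k'$ and compare with \eqref{eq:DR}.
\end{proof}

We write $dv=v(0)\iota+u\,dy$ for the distributional derivative of $v$. In the classical case \eqref{eq:veq} becomes
\begin{equation}\label{eq:classical}
c\,u(x)=v(0)\kappa(x)+\int_0^x\kappa(x-y)u(y)\,dy-h(x),\qquad 0<x\le b .
\end{equation}
By \eqref{eq:slope}, $h$ is locally Lipschitz on $(0,\infty)$, and Lipschitz on $[0,\infty)$ if $u(0)<\infty$. The next lemma is the key to all that follows. It says that $u$ can rise from a running minimum only if $h'$ rises as well.

\begin{lemma}\label{lem:key}
Let $0\le x_1<x_2<b$ and $m_1=u(x_1)<m_2=u(x_2)$. Suppose that $u\ge m_1$ on $[0,x_1+\varepsilon]$ for some $\varepsilon>0$, and that $u\le m_2$ on $[x_1,\infty)$. Put
\[
d_1=\operatorname*{ess\,lim\,inf}_{x\to x_1,\ x>0}h'(x),\qquad d_2=\operatorname*{ess\,lim\,sup}_{x\to x_2}h'(x).
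\]
Then $d_1<d_2\le0$.
\end{lemma}

\begin{proof}
Both numbers are finite. By \eqref{eq:slope}, $h'\le\beta(m_2-u)$ a.e.\ on $(x_1,\infty)$, so $d_2\le0$. Suppose that $d_1\ge d_2$. Let $\rho\ge0$ be the restriction of $dv-m_1dy$ to $[0,x_1]$, and put $I=\pi*\rho-m_1\kappa$. We first show that
\begin{equation}\label{eq:I}
I\le-d_2\quad\text{on }(x_1,\infty).
\end{equation}

Let $x_1>0$. For $z\in(0,x_1)$ let $\rho_z$ be the restriction of $\rho$ to $[0,z]$, and put $I_z=\pi*\rho_z-m_1\kappa$ and $w=(u-m_1)\one_{(z,\infty)}$. Then $dv=m_1\one_{[0,\infty)}+\rho_z+w$. Differentiating \eqref{eq:veq} gives $\A(dv)=-h'$ on $(0,b)$, so by \eqref{eq:basic},
\[
\A w=-h'-I_z\quad\text{on }(z,b).
\]
The function $I_z$ is lower semicontinuous by Fatou's lemma. If $I_z(x_1)>-d_1$, the right side is therefore bounded above by a negative constant near $x_1$, contrary to Lemma \ref{lem:min}. Hence $I_z(x_1)\le-d_1\le-d_2$. As $-d_2\ge0$, \eqref{eq:ratio} yields
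\[
I_z(x)\le-d_2\,\kappa(x)/\kappa(x_1)\le-d_2,\qquad x>x_1 .
\]
Letting $z\uparrow x_1$ gives \eqref{eq:I}.

Let $x_1=0$, so that $u(0)<\infty$ and $I=v(0)\pi-m_1\kappa$. If $v(0)=0<m_1$, then \eqref{eq:I} is clear. Otherwise we are in the classical case. Subtract from \eqref{eq:classical} its limit at $0+$, divide by $x$ and let $x\downarrow0$. Since $u(x)\ge u(0)$ for small $x$, we get
\[
0\le-v(0)\pi(0+)+m_1\kappa(0+)-d_1 .
\]
Thus $I(0+)\le-d_1\le-d_2$, and \eqref{eq:ratio} gives \eqref{eq:I} as before.

Now put $w=(m_2-u)\one_{(x_1,\infty)}$. Then $w\ge0$, $w(x_2)=0$ and
\[
dv=m_1\one_{[0,\infty)}+\rho+(m_2-m_1)\one_{(x_1,\infty)}-w .
\]
Applying $\A$ and using \eqref{eq:I}, we find on $(x_1,b)$ that
\[
\A w=h'+I-(m_2-m_1)\kappa(\cdot-x_1)\le h'-d_2-(m_2-m_1)\delta .
\]
Near $x_2$ the right side is at most $-(m_2-m_1)\delta/2$. This contradicts Lemma \ref{lem:min}.
\end{proof}

\subsection{The dividend barrier}
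The function $b\mapsto V_b(1)$ is continuous, is at least one at $b=0$, and tends to zero at infinity by \eqref{eq:bound}. Let $b^*$ be its smallest maximizer. From now on $v$, $u$ and $h$ refer to $b=b^*$.

\begin{theorem}\label{th:barrier}
Assume \eqref{eq:price} and \eqref{eq:LC}. Then $v=V_{b^*}$ is continuously differentiable on $(0,\infty)$, with $v'>1$ on $(0,b^*)$ and $v'=1$ on $(b^*,\infty)$. On $(0,\infty)$ the distribution $\A v+\beta(Nv-v)$ is a function, which is zero on $(0,b^*)$ and non-positive on $(b^*,\infty)$. In this sense $v$ solves \eqref{eq:HJB}.
\end{theorem}

\begin{proof}
\emph{Step 1: $u>1$ on $(0,b^*)$.} Otherwise $u$ attains its minimum $m_1\le1$ over $[0,\infty)$ at some $x_1\in[0,b^*)$. By \eqref{eq:slope}, $h'\ge\beta(m_1-u)$ a.e., so $d_1\ge0$. If $u$ exceeded one to the right of $x_1$, a maximizer $x_2$ of $u$ on $[x_1,\infty)$ would contradict Lemma \ref{lem:key}. Thus $u\le1$ on $[x_1,\infty)$. Take $b\in(x_1,b^*)$. By Lemma \ref{lem:reg}(c),
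\[
v=u(b)D_b+\beta R_bNv\le T_bv\quad\text{on }[0,b].
\]
The inequality $v\le T_bv$ persists above $b$, where $u\le1$. Hence $V_b\ge v$, contrary to the minimality of $b^*$.

\emph{Step 2: the shape of $\A v$ above the barrier.} By Step 1, $\rho=dv-\one_{[0,\infty)}dy$ is a non-negative measure on $[0,b^*]$. By \eqref{eq:basic}, $\A v$ coincides on $(b^*,\infty)$ with
\[
G=A-\kappa*\rho,\qquad\text{and}\qquad G'=\pi*\rho-\kappa\ \text{ a.e.}
\]
By \eqref{eq:ratio}, $G'$ can change sign only from plus to minus, so $G$ is quasi-concave. We claim that
\begin{equation}\label{eq:G}
b>b^*\text{ and }G(b)>0\quad\Longrightarrow\quad G\ge0\text{ on }(b^*,b].
\end{equation}
If $b^*=0$ outside the classical case, then $v(x)=x$ and $G=A$ is decreasing, which gives \eqref{eq:G}. In the other cases it suffices to show $G(b^*+)\ge0$. If $b^*=0$ in the classical case, then $v(0)=c/(\lambda+\delta)$ and $G(0+)=0$.

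Let $b^*>0$ and $z\in(0,b^*)$, and put $w(x)=\one_{\{x>z\}}\int_x^\infty(u(y)-1)\,dy$. Then $w\ge0$, $w(b^*)=0$ and $w$ is $C^1$ near $b^*$. Also $(v+w)(x)=x^++\int\one_{\{x\ge y\wedge z\}}\rho(dy)$ for $x\neq z$. Therefore
\[
\A w(x)=h(x)+A(x)-\int\kappa\big(x-(y\wedge z)\big)\rho(dy),\qquad z<x<b^* .
\]
The right side is continuous at $b^*$, and $h(b^*)=0$. The second part of Lemma \ref{lem:min} gives $A(b^*)\ge\int\kappa(b^*-(y\wedge z))\rho(dy)$. Let $z\uparrow b^*$. As $\rho$ has no atom at $b^*$, monotone convergence yields
\[
G(b^*+)=A(b^*)-\int\kappa(b^*-y)\rho(dy)\ge0 .
\]

\emph{Step 3: no singular term at the barrier.} For some constant $k$,
\begin{equation}\label{eq:global}
\A v=k\iota-h+G\one_{(b^*,\infty)}\quad\text{on }\R .
\end{equation}
For $b^*=0$ this follows from \eqref{eq:conv} and the explicit form of $v$. For $b^*>0$ only the point $b^*$ is in question. By \eqref{eq:conv}, $\A v$ is on $(0,\infty)$ the derivative of $\frac{\sigma^2}{2}u+v(0)A+A*u$. This function is continuous on $(0,\infty)$, because $A$ and $u$ are continuous there and integrable at zero. By Step 2 its derivative is bounded on both sides near $b^*$. So it is Lipschitz near $b^*$, and \eqref{eq:global} follows.

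\emph{Step 4: $G\le0$.} Suppose that $G(b)>0$ for some $b>b^*$. By \eqref{eq:global} and Lemma \ref{lem:reg}(c),
\[
T_bv-v=R_b\big(G\one_{(b^*,b]}\big)
\]
on $[0,b]$, and also above $b$, where both sides are constant. The right side is non-negative by \eqref{eq:G}. It is strictly positive at $x=1$, since $Y$ reaches $b$ before ruin with positive probability and then stays near $b$ for a positive time. Lemma \ref{lem:fix} gives $V_b(1)>v(1)$, contrary to the choice of $b^*$.
\end{proof}

\subsection{The funding rule}
\subsubsection{Convex prices}
Here we maximize over pairs of points, in the spirit of Korevaar's concavity maximum principle \cite{Ko}.

\begin{proposition}\label{prop:concave}
Assume \eqref{eq:price} and \eqref{eq:LC}. If $C(\cdot,\xi)$ is convex for every $\xi$, then $v$ is concave on $[0,\infty)$.
\end{proposition}

\begin{proof}
Put $\omega(x)=\sup\{u(y')-u(y):x\le y\le y'\}$. This function is continuous wherever $u$ is finite. Fix $\xi$, drop it from the notation and let $n(x)=\max_f\{v(x+f)-C(f)\}$. For $0<x<x'$ and $0<t\le x'-x$ we claim that
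\begin{equation}\label{eq:four}
n(x'+t)-n(x')-n(x+t)+n(x)\le t\,\omega(x).
\end{equation}
Let $f$ be a maximizer at $x$ and $f'$ one at $x'+t$. If $x+f\le x'+f'$, use $f$ at $x+t$ and $f'$ at $x'$. The left side is then at most $\int_0^t(u(x'+f'+s)-u(x+f+s))\,ds\le t\,\omega(x)$. Otherwise $f>f'+t$, and we use $f-t$ at $x+t$ and $f'+t$ at $x'$. The left side is then at most $C(f'+t)+C(f-t)-C(f')-C(f)\le0$. This proves \eqref{eq:four}. Averaging over $\xi$ and letting $t\downarrow0$ gives, at points of differentiability of $h$,
\begin{equation}\label{eq:hh}
h'(x')-h'(x)\le\beta\big(\omega(x)-u(x')+u(x)\big),\qquad x<x'.
\end{equation}

Suppose that $u(y_1)<u(y_2)$ for some $0<y_1<y_2$. Let $x_0$ minimize $u$ on $[0,y_1]$, and choose $x_0\le x_1<x_2$ with $u(x_2)-u(x_1)=\omega(x_0)>0$. Then $u\le u(x_2)$ on $[x_1,\infty)$. Also $u\ge u(x_1)$ on $[x_0,x_2]$, and hence on $[0,x_2]$. Since $u(x_2)>1$, we have $x_2<b^*$. Finally $\omega(x_1)=u(x_2)-u(x_1)$, so \eqref{eq:hh} gives $d_2\le d_1$. This contradicts Lemma \ref{lem:key}.
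\end{proof}

\subsubsection{Fixed and proportional costs}
We turn to the price
\begin{equation}\label{eq:affine}
C(f,\xi)=K\one_{\{f>0\}}+\phi f,\qquad K\ge0,\quad\phi\ge1 .
\end{equation}
For $K>0$ concavity can fail, see Section \ref{sec:ill}. Nevertheless we obtain a rule of the $(s,S)$ type known from inventory theory \cite{Sc}. Define
\begin{align*}
a^*&=\inf\{x>0:v'(x)\le\phi\},\\
s^*&=\min\{x\in[0,a^*]:v(a^*)-v(x)-\phi(a^*-x)\le K\}.
\end{align*}

\begin{theorem}\label{th:funding}
Assume \eqref{eq:LC} and \eqref{eq:affine}. Then $0\le s^*\le a^*\le b^*$, the function $v$ is concave on $[a^*,\infty)$, and the supremum in $Nv(x)$ is attained at
\begin{equation}\label{eq:rule}
f^*(x)=(a^*-x)\one_{\{x<s^*\}} .
\end{equation}
If $K=0$, then $s^*=a^*$. If $\phi=1$, then $a^*=b^*$. If $\phi>1$, then $v'<\phi$ on $(a^*,\infty)$, and $a^*<b^*$ unless $b^*=0$.
\end{theorem}

\begin{proof}
We first show that
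\begin{equation}\label{eq:cross}
0<y_1<y_2\text{ and }u(y_1)\le\phi\quad\Longrightarrow\quad u(y_2)\le u(y_1).
\end{equation}
Suppose not. Let $x_1$ minimize $u$ on $[0,y_2]$ and let $x_2$ maximize $u$ on $[x_1,\infty)$. Then $x_1<y_2$, $1\le m_1=u(x_1)\le\phi$ and $u(x_2)>m_1$, so $x_2<b^*$. Take $0\le x<x'\le y_2$ and consider funding from $x$ up to a level $y\ge x$. If $y>x'$, the same level is reached from $x'$ for $\phi(x'-x)$ less. If $y\le x'$, the net value is at most
\[
v(y)-\phi(y-x)\le v(x')-m_1(x'-x).
\]
In both cases it is at most $Nv(x')-m_1(x'-x)$. So $Nv$ has slope at least $m_1$ on $[0,y_2]$, and $d_1\ge0$. This contradicts Lemma \ref{lem:key} and proves \eqref{eq:cross}.

Thus $u>\phi$ on $(0,a^*)$, while $u$ is non-increasing and at most $\phi$ on $(a^*,\infty)$. Hence $v(y)-\phi y$ increases strictly up to $a^*$ and does not increase afterwards. This gives \eqref{eq:rule} and the claim for $K=0$. The relations between $a^*$ and $b^*$ follow from Theorem \ref{th:barrier}.

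Finally, let $\phi>1$ and suppose that $u(x_0)=\phi$ for some $x_0>a^*$. Then $x_0<b^*$ and $u=\phi$ on $(a^*,x_0]$. Let $g$ agree with $v$ up to $a^*$ and have slope $\phi$ afterwards, so that $g=v$ up to $x_0$. On $(a^*,\infty)$ we have $(\A g)'=\pi*\rho-\phi\kappa$, where $\rho\ge0$ is the restriction of $dv-\phi\,dy$ to $[0,a^*]$. As $h=0$ on $[a^*,\infty)$, we have $\A v=0$ on $(a^*,b^*)$, and so $\A g=0$ on $(a^*,x_0)$. Now \eqref{eq:ratio} gives $\A g\le0$ on $(a^*,\infty)$. Therefore $\A(v-g)\ge0$ on $(-\infty,b^*)$, and \eqref{eq:inv} yields $v(b^*)\ge g(b^*)$. This is impossible, since $u\le\phi$ above $a^*$ and $u(b^*)=1<\phi$.
\end{proof}

\begin{remark}
If $s^*>0$, put $\Lambda=v(a^*)-\phi a^*-K$. Then \eqref{eq:inv} and \eqref{eq:veq} give
\[
v(x)=\begin{cases}
kW_p(x)-\beta\int_0^xW_p(x-y)(\phi y+\Lambda)\,dy,&0\le x\le s^*,\\[3pt]
kW(x)-\beta\int_0^{s^*}W(x-y)\big(\phi y+\Lambda-v(y)\big)dy,&s^*\le x\le b^*,\\[3pt]
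x-b^*+v(b^*),&x\ge b^*.
\end{cases}
\]
The constants satisfy $v(s^*)=\phi s^*+\Lambda$, $v'(a^*)=\phi$, $v'(b^*)=1$ and $G(b^*+)=0$. These relations take the place of the smooth fit conditions in \cite{ST}.
\end{remark}

\section{Verification and optimality}
The following theorem needs neither \eqref{eq:LC} nor concavity.

\begin{theorem}\label{th:ver}
Let $g\in\CC$ be non-negative, with $g(x)-x$ non-decreasing on $[0,\infty)$. If $\A g+\beta(Ng-g)\le0$ on $(0,\infty)$, then $g\ge V$. If the inequality holds on $(0,b+\varepsilon)$ for some $\varepsilon>0$, then $g\ge V_b$.
\end{theorem}

\begin{proof}
For $x\in\R$ put $g_n(x)=\int g(x+y)\zeta_n(y)\,dy$. This function is smooth and non-negative, with bounded derivatives. On $[0,\infty)$ we have $g_n'\ge1$ and $Ng_n\le\int Ng(\cdot+y)\zeta_n(y)\,dy$. Hence $\A g_n+\beta(Ng_n-g_n)\le0$ pointwise on $[0,\infty)$.

Take any strategy and apply It\^o's formula to $e^{-\delta t}g_n(U_{t+})$ up to $\tau$. A dividend payment lowers $g_n(U)$ by at least its amount. At $Z_i$, the increase of $g_n(U)$ minus the price is at most
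\[
\sup_f\{g_n(U_{Z_i-}+f)-C(f,\xi_i)\}-g_n(U_{Z_i-}).
\]
These quantities are bounded, and their sum has compensator $\beta(Ng_n-g_n)(U_{t-})\,dt$. Consequently
\[
e^{-\delta(t\wedge\tau)}g_n(U_{(t\wedge\tau)+})+\int_{[0,t\wedge\tau]}e^{-\delta s}dL_{s+}-\sum_{Z_i\le t\wedge\tau}e^{-\delta Z_i}C(f_i,\xi_i)
\]
is at most $g_n(x)$ plus a local martingale starting at zero. Drop the first term, localize and apply monotone convergence to each of the other two. This bounds the payoff by $g_n(x)$, which tends to $g(x)$. Under a barrier strategy at $b$ the differential inequality is needed only on $[0,b]$, where it holds for $n>1/\varepsilon$.
\end{proof}

Theorems \ref{th:barrier} and \ref{th:ver} give $V_{b^*}\ge V$, and $V_{b^*}$ is attained by Lemma \ref{lem:fix}. Together with Proposition \ref{prop:concave} and Theorem \ref{th:funding}, this proves the main result.

\begin{corollary}\label{cor:main}
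Let $\delta+\tail$ be log-convex. For every $\beta>0$ and every price satisfying \eqref{eq:price}, we have $V=V_{b^*}\in C^1(0,\infty)$, and a barrier strategy at $b^*$ is optimal. For convex prices $V$ is concave. For the price \eqref{eq:affine} it is optimal to pay dividends at the barrier $b^*$, to raise the surplus to $a^*$ when an investor finds it below $s^*$, and to decline funding otherwise.
\end{corollary}

The price $C(f,\xi)=\infty$ for $f>0$ is convex and gives the problem without funding. Write $\tilde V$ and $\tilde b$ for its value function and barrier. Part (a) below extends \cite[Proposition 1]{ST}. The inequality in (b) was observed numerically in \cite{ST}.

\begin{proposition}\label{prop:compare}
\begin{itemize}
\item[(a)] Assume \eqref{eq:LC} and \eqref{eq:affine}. Then $s^*>0$ if and only if
\begin{equation}\label{eq:use}
\sup_{y\ge0}\{\tilde V(y)-\tilde V(0)-\phi y\}>K .
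\end{equation}
For $K=0$ this means $\phi<\tilde V'(0+)$.
\item[(b)] If $\tail$ is log-convex, then $b^*\le\tilde b$ for every price satisfying \eqref{eq:price}.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Theorem \ref{th:funding}, $s^*=0$ is equivalent to $\sup_y\{V(y)-V(0)-\phi y\}\le K$. If $s^*=0$, funding is never used, so $V=\tilde V$ and \eqref{eq:use} fails. If \eqref{eq:use} fails, concavity of $\tilde V$ gives $N\tilde V=\tilde V$. Theorem \ref{th:ver} then gives $V=\tilde V$, and so $s^*=0$.

(b) By \cite[Theorem 1.2]{LR}, a log-convex $\tail$ makes $W'$ log-convex on $(0,\infty)$. Without funding the barrier $b$ yields $W(x)/W'(b)$ for $x\le b$. Comparing these values for small $x$ shows that $\tilde b$ minimizes $W'$. Hence $W'$ is non-decreasing on $(\tilde b,\infty)$.

Suppose that $b^*>\tilde b$. By \eqref{eq:inv} and \eqref{eq:veq},
\[
\frac{u(x)}{W'(x)}=k-\frac{W(0)h(x)}{W'(x)}-\int_0^x\frac{W'(x-y)}{W'(x)}h(y)\,dy,\qquad 0<x\le b^* .
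\]
The ratio in the integral is non-increasing in $x$, and $h\ge0=h(b^*)$. Comparing $x\in(\tilde b,b^*)$ with $b^*$ gives
\[
u(x)-1\le u(x)\frac{W'(b^*)}{W'(x)}-1\le\int_x^{b^*}W'(b^*-y)h(y)\,dy .
\]
Since $C(f,\xi)\ge f$, we have $h(y)\le\beta\int_y^{b^*}(u-1)$. So $S(t)=\max_{[b^*-t,b^*]}(u-1)$ satisfies $S(t)\le\beta tW(t)S(t)$ for small $t>0$. This forces $S(t)=0$, contrary to Theorem \ref{th:barrier}.
\end{proof}

For exponential claims the next statement is the main theorem of \cite{ST}.

\begin{corollary}
In the classical case assume \eqref{eq:LC}, and let $\pi$ be continuous on $(0,\infty)$. Let $C(f,\xi)=\phi f$ with $1<\phi<\tilde V'(0+)$. Then $0<a^*<b^*$, the level $a^*$ is the only solution of $V'=\phi$, and $V$ is a concave solution of \eqref{eq:HJB} in $C^2(0,\infty)$.
\end{corollary}

\begin{proof}
Only the second derivative remains to be discussed. Here $h(x)=\beta\int_x^\infty(u-\phi)^+$ is $C^1$. So \eqref{eq:classical} shows that $u$ is $C^1$ on $(0,b^*]$, with
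\[
cu'=-v(0)\pi+\kappa(0+)u-\pi*u-h' .
\]
At $b^*$ this reads $cu'(b^*-)=-G'(b^*+)$. From $G\le0=G(b^*+)$ we get $u'(b^*-)\ge0$. From $u\ge1=u(b^*)$ we get $u'(b^*-)\le0$. Hence $u'$ is continuous at $b^*$.
\end{proof}

\section{Necessity of log-convexity}
With frequent and cheap funding the insurer can hold the surplus near any level $x$, and the value in excess of the surplus is then close to $A(x)/\kappa(x)$. If \eqref{eq:LC} fails, the drift can be chosen so that the best levels lie beyond a stretch of bad ones. We turn this into a proof.

\begin{theorem}\label{th:converse}
Fix $\delta$, $\sigma$ and $\Pi$, and suppose that $\delta+\tail$ is not log-convex. Then there are a drift $\gamma$, for which the paths of $X$ are not monotone, and a number $\beta_0$ with the following property. If $\beta\ge\beta_0$ and the price satisfies \eqref{eq:price} and
\begin{equation}\label{eq:cheap}
C(f,\xi)\le f+\beta^{-2}(1+f)\quad\text{for all }f\text{ and }\xi,
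\end{equation}
then no barrier strategy is optimal.
\end{theorem}

\begin{proof}
\emph{Step 1: the drift.} Put $H(x)=\delta x+\int_1^x\tail(y)\,dy$. Then $A=\gamma-H$ on $(0,\infty)$, and $H$ is strictly increasing with right derivative $\kappa$. The function $\chi=\kappa\circ H^{-1}$ is not convex, for otherwise $\kappa$ would be continuous and $(\log\kappa)'_+=\chi'_+\circ H$ would be non-decreasing. So there are $0<z_1<z<z_2$ and $\theta\in(0,1)$ with
\[
H(z)=\theta H(z_1)+(1-\theta)H(z_2),\qquad\kappa(z)>\theta\kappa(z_1)+(1-\theta)\kappa(z_2).
\]
In particular $\kappa(z)>\kappa(z_2)$. By right-continuity we may take $z$ to be a continuity point of $\kappa$. For $M>0$ put
\[
P_M=H+M\kappa,\qquad i(M)=\inf_{(0,\infty)}P_M,\qquad j(M)=\inf_{(0,z]}P_M .
\]
These infima are finite, because $P_M(x)\ge H(M)$ for $x\le M$. They are concave in $M$, hence continuous. By the choice of $z$, we have $P_M(z)>i(M)$ for every $M$.

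For small $M$ we have $P_M(z_1)<H(z)$, and so $j(M)=i(M)$. For large $M$,
\[
j(M)\ge i(1)+(M-1)\kappa(z)>P_M(z_2)\ge i(M).
\]
Fix $M$ slightly above the largest point at which $i=j$. Then $i(M)<j(M)<P_M(z)$. Set
\[
\gamma=i(M),\qquad\Delta=P_M-\gamma=M\kappa-A .
\]
The paths of $X$ are not monotone. Indeed $\Pi\ne0$, and in the case of bounded variation the premium rate is $\gamma-H(0+)\ge M\delta>0$.

By construction and right-continuity, $\Delta\ge0$ has infimum zero over the continuity points of $\kappa$, and there is a continuity point $y<z$ with
\begin{equation}\label{eq:yz}
\Delta(y)<\Delta(z).
\end{equation}
Choose $M'\in(0,M)$ with $j(M')>\gamma$. Then $A-M'\kappa<0$ on some interval $(0,z+\varepsilon)$. Let $\ell_m(x)=x+m$ for $x\ge0$. We have $N\ell_m=\ell_m$ and $\A\ell_m=A-m\kappa$ on $(0,\infty)$. So for all $\beta$ and $C$, Theorem \ref{th:ver} gives
\begin{equation}\label{eq:upper}
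V\le\ell_M,\qquad V_b\le\ell_{M'}\quad\text{for }b\le z .
\end{equation}

\emph{Step 2: frequent investors.} The function $T_b\ell_m=D_b+\beta R_b\ell_m$ does not depend on $C$. Let $x>0$ be a continuity point of $\kappa$. We claim that
\begin{equation}\label{eq:asym}
p\big(T_b\ell_m(x)-\ell_m(x)\big)\to A(x)-m\kappa(x)\quad\text{as }\beta\to\infty,
\end{equation}
uniformly for $(b,m)$ in bounded subsets of $[x,\infty)\times\R$. Both sides are affine in $m$, so it suffices to treat a fixed $m\ge0$.

For $r\in(0,x)$ choose smooth functions $0\le g^-\le\ell_m\le g^+$ on $\R$ which equal $\ell_m$ outside $(-r,r)$ and differ from it by at most $m+r$. Note that $g^-=0$ on $(-\infty,0]$. Formula \eqref{eq:dynkin} with $q=p$ and $T=\tau_b$ gives
\[
R_b\A g^-(x)\le T_b\ell_m(x)-\ell_m(x)\le R_b\A g^+(x).
\]
The functions $\A g^\pm$ are continuous, and $|Y_t-x|\le2\sup_{s\le t}|X_s-x|$ for all $b\ge x$. Hence $pR_b\A g^\pm(x)\to\A g^\pm(x)$, uniformly for bounded $b\ge x$. Finally,
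\[
\big|\A g^\pm(x)-A(x)+m\kappa(x)\big|\le(m+r)\,\Pi[x-r,x+r],
\]
which tends to zero with $r$. This proves \eqref{eq:asym}.

\emph{Step 3: the contradiction.} For $b\ge0$ put $m_b=V_b(b)-b$, which lies in $[-b,M]$. Funding up to $b$ and using \eqref{eq:cheap} shows that $NV_b\ge\ell_{m_b}-\beta^{-2}(1+b)$ on $[0,b]$. Thus
\begin{equation}\label{eq:lower}
V_b\ge T_b\ell_{m_b}-\beta^{-2}(1+b).
\end{equation}
Suppose that the theorem fails. Then along some sequence $\beta\to\infty$ there are prices satisfying \eqref{eq:cheap} and barriers $b=b(\beta)$ with $V=V_b$. These barriers are bounded, since $b\le V(b)\le1/\Phi$ by \eqref{eq:bound}. As $V(x)-x$ is non-decreasing and is constant above $b$, we have $V\le\ell_{m_b}$.

Fix a continuity point $x$ of $\kappa$. Evaluate \eqref{eq:lower} for the barrier $x$ at the point $x$, and use \eqref{eq:asym}. This gives $A(x)-m_x\kappa(x)\le o(1)$, and so
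\[
\liminf m_b\ge\liminf m_x\ge M-\Delta(x)/\delta .
\]
Since $\Delta(x)$ can be made arbitrarily small, $m_b\to M$. By \eqref{eq:upper}, eventually $b>z$. Now $V=T_bV\le T_b\ell_{m_b}$, together with \eqref{eq:lower} and \eqref{eq:asym}, yields
\[
p\big(V(x)-x-m_b\big)\to-\Delta(x)\quad\text{for }x\in\{y,z\}.
\]
By \eqref{eq:yz}, eventually $V(z)-z<V(y)-y$. This contradicts the monotonicity of $V(x)-x$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $C(f,\xi)=\phi f$. For fixed $\delta$, $\sigma$ and $\Pi$, a two-level strategy as in \cite{ST} is optimal for all admissible drifts, all $\beta>0$ and all $\phi\ge1$ if and only if $\delta+\tail$ is log-convex. In the classical case with claim distribution $F$, such a strategy is optimal for all $c,\lambda,\delta,\beta>0$ and $\phi\ge1$ if and only if $1-F$ is log-convex.
\end{corollary}

\begin{proof}
The first claim combines Corollary \ref{cor:main} and Theorem \ref{th:converse}. For the second, sums and pointwise limits of log-convex functions are log-convex. So $\delta+\lambda(1-F)$ is log-convex for all $\delta>0$ exactly when $1-F$ is.
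\end{proof}

\section{Illustration}\label{sec:ill}
Condition \eqref{eq:LC} holds for every $\delta$ if the claims have a non-increasing failure rate. Examples are mixtures of exponential laws, Pareto laws with tail $(1+x)^{-\alpha}$, and gamma and Weibull laws with shape at most one. It also holds for stable and tempered stable processes, and a Brownian part may always be added. The tail $\tail(x)=\delta(e^{(1-x)^+}-1)$ satisfies \eqref{eq:LC} without being log-convex. On the other hand, \eqref{eq:LC} forces a non-increasing density. So Theorem \ref{th:converse} applies, for every $\delta$ and $\sigma$, to lognormal claims and to gamma and Weibull claims with shape greater than one.

We finish by showing that fixed costs do destroy concavity, even for exponential claims. Consider the classical case with \eqref{eq:LC} and $\pi(0+)<\infty$. Take the price \eqref{eq:affine} with $\phi<\tilde V'(0+)$ and with $K>0$ so small that \eqref{eq:use} holds. Then $s^*>0$ for every $\beta$, and $h'=-\beta(u-\phi)$ near zero. By \eqref{eq:classical}, the right derivative of $u$ at zero satisfies
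\[
cu'_+(0)=-V(0)\pi(0+)+(\lambda+\delta)u(0)+\beta\big(u(0)-\phi\big).
\]
If $V$ is concave, this gives $\beta(u(0)-\phi)\le V(0)\pi(0+)$. By \eqref{eq:bound}, both $V(0)$ and $a^*$ are at most $V(b^*)\le1/\Phi$. Hence
\[
K<V(a^*)-V(0)-\phi a^*\le a^*\big(u(0)-\phi\big)\le\frac{\pi(0+)}{\beta\Phi^2}.
\]
So $V$ is not concave once $\beta\ge\pi(0+)/(K\Phi^2)$, while the strategy with levels $(s^*,a^*,b^*)$ remains optimal by Corollary \ref{cor:main}.

\end{document}
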